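# Causal Solutions of Time-varying Projected Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected dynamical system on a forward Lipschitz domain has a Krasovskii solution for every evolution of the domain. We ask whether, when the domain is driven by a random load, a solution can be chosen using only the load observed so far. For translates of a manifold with boundary that is polyhedral in smooth charts, we prove that this is possible for all loads and all dynamic controllers if and only if the domain is Clarke regular. On every irregular domain of this class, a linear PI controller and an arbitrarily small $C^\infty$ load exclude all causal solutions, including randomized ones. For general forward Lipschitz domains, we show that causal solutions exist when there is one degree of freedom, and that any positive forecast horizon suffices. A two-bus power system has causal solutions under every static controller, yet can lose them from an open set of initial states when one integrator is added.

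## I. Introduction

In feedback optimization, a controller steers a plant whose constraints move with an exogenous load. Hauswirth, Subotić, Bolognani, Hug and Dörfler [1] model the closed loop as a projected dynamical system and prove that it has a Krasovskii solution whenever the domain is *forward Lipschitz*. Their theorem needs no Clarke regularity, which matters because saturating voltage regulators put corners into the feasible set of a power grid.

That theorem takes the whole load curve as given, whereas a plant only experiences its past. On irregular domains solutions are not unique, so one has to be selected, and it is not clear that the selection can be made as time goes on. In this paper we ask: *if the load is random, is there a Krasovskii solution whose present state is determined by the past of the load?* We call such a solution causal.

Existing results leave this open. Measurable solutions of random differential inclusions are classical [3], but they may depend on the entire future. Nonanticipative selections can be obtained from Zorn's lemma [4], but they need not be measurable. For sweeping processes with noise, the most general existence results for adapted solutions that we know of assume prox-regular sets [5], [6], where uniqueness holds. In the negative direction, equations without adapted solutions go back to Tsirelson [7], [8], and recent examples use singular drifts [9] or oblique reflection in a quadrant [10]. These are particular equations driven by Brownian motion. A related obstruction for random fixed points appears in [11].

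Our main contribution is a characterization. Within a class of domains that includes nondegenerate complementarity constraints, causal solutions always exist exactly when the domain is Clarke regular. Hence they can fail on *every* domain of the class that calls for Krasovskii regularization. The failure needs only a smooth input, a linear time-invariant vector field and orthogonal projection. We show that an integrator turns a corner into a toggle switch, so that the state would have to record the parity of infinitely many load swings. The final probabilistic step is the one behind Tsirelson's example.

Section II defines causal solutions and gives sufficient conditions for their existence. Section III proves the characterization, and Section IV applies it to the power system of [1]. Technical proofs are in the appendix.

## II. Preliminaries & Foundational Results

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $d(\cdot,\cdot)$ for the distance to a set, and $T_xC$ for the tangent cone of $C$ at $x$.

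### A. Solutions on random domains

Let $\mathcal X:[0,\infty)\rightrightarrows\mathbb R^n$ be non-empty with closed graph, and forward Lipschitz:
$$\mathcal X(t)\subset\mathcal X(t+\delta)+\delta L\mathbb B\qquad(t,\delta\ge0).$$
Let $f(x,t)$ be measurable in $t$ and Lipschitz in $x$ uniformly in $t$, with $f(0,\cdot)$ locally bounded.

For $x\in\mathcal X(t)$, the *temporal tangent cone* $T^t_x\mathcal X$ is the outer limit of $(\mathcal X(t+\delta)-x)/\delta$ as $\delta\to0^+$. The set $\Pi_{\mathcal X}f(x,t)$ consists of the points of $T^t_x\mathcal X$ nearest to $f(x,t)$, and is empty for $x\notin\mathcal X(t)$. A *solution* is a locally absolutely continuous curve with $x(t)\in\mathcal X(t)$ and, almost everywhere,
$$\dot x\in K[\Pi_{\mathcal X}f](x,t):=\bigcap_{r>0}\overline{\operatorname{co}}\ \Pi_{\mathcal X}f(x+r\mathbb B,t).\tag{1}$$
By [1, Thms. 1 and 2], $T^t_x\mathcal X$ meets $L\mathbb B$, and a solution defined for all later times starts at every point of the graph of $\mathcal X$. In particular, solutions satisfy $|\dot x|\le L+2|f|$.

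We also use the closure theorem [12]: if $G(\cdot,t)$ has closed graph and convex values, and $G$ is bounded on bounded sets, then uniform limits of solutions of $\dot x\in G(x,t)$ are solutions.

Now let $(\mathcal X,f)$ depend on the outcome $\omega$ of a complete probability space, with a filtration $(\mathcal F_t)$ that contains all null sets. We assume that the data are adapted. That is, $d(x,\mathcal X(t))$ is $\mathcal F_t$-measurable, and $f$ restricted to times in $[0,T]$ is $\mathcal F_T\otimes$Borel measurable. Initial states are deterministic.

**Definition 1 (Causal solution).** A *horizon* is a continuous function $h:[0,\infty)\to[0,\infty)$. An *$h$-causal solution* is a process whose paths are almost surely solutions and for which $x(t)$ is $\mathcal F_{t+h(t)}$-measurable for all $t$. It is *causal* if $h=0$.

### B. Sufficient conditions

**Lemma 1.** *Let $0\le s<T$ and let $a\in\mathcal X(s)$ be $\mathcal F_T$-measurable. There is an $\mathcal F_T$-measurable solution on $[s,T]$ with $x(s)=a$. For continuous $\phi:\mathbb R^n\to\mathbb R$, the supremum of $\phi(x(T))$ over all solutions with $x(s)=a$ is $\mathcal F_T$-measurable.*

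The proof is in Appendix A.

**Theorem 1 (Existence).** *Fix $x_0\in\mathcal X(0)$.*

*(a) If the solution from $x_0$ is almost surely unique, it is causal.*

*(b) If some continuous $\phi:\mathbb R^n\to\mathbb R$ is injective on every $\mathcal X(t)$, there is a causal solution from $x_0$.*

*(c) If $h>0$ everywhere, there is an $h$-causal solution from $x_0$.*

*Proof.* Part (a) follows from Lemma 1 on each interval $[0,T]$.

For (b), the solutions from $x_0$ form a compact set for locally uniform convergence, by the speed bound and the closure theorem. Given two solutions, take at each time the one with the larger value of $\phi$. They coincide whenever their values of $\phi$ agree, and their derivatives agree almost everywhere on that set. So the resulting curve is again a solution.

Consequently, a solution $\bar x$ that maximizes $\int_0^\infty \exp(-t)\arctan\phi(x(t))\,dt$ maximizes $\phi(x(T))$ for every $T$. Every solution on $[0,T]$ can be continued, so $\phi(\bar x(T))$ is the supremum in Lemma 1. The unique point of $\mathcal X(T)$ with this value of $\phi$ is $\mathcal F_T$-measurable by the projection theorem recalled in Appendix A.

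For (c), choose $0=s_0<s_1<\dots\to\infty$ such that $s_{i+1}\le t+h(t)$ for $t\in[s_i,s_{i+1}]$. Concatenate the solutions that Lemma 1 provides on these intervals. ∎

### C. Locally polyhedral manifolds

**Definition 2.** A closed set $C\subset\mathbb R^n$ is a *locally polyhedral manifold* if it is a topological manifold with boundary and, near each of its points, some $C^2$ diffeomorphism maps it onto a finite union of convex polyhedra.

Examples are the sets $G^{-1}(Q)$, where $G$ is a $C^2$ submersion and $Q$ is a product of points, closed intervals and saturation characteristics such as $\{(a,b): a,b\ge0,\ ab=0\}$. A locally polyhedral manifold is Clarke regular if and only if all its tangent cones are convex.

**Definition 3 (Kink).** Let $e_+,e_-$ be linearly independent unit vectors spanning a plane $P$, and let $E$ be a subspace orthogonal to $P$. Let $M$ be one of the sets
$$\mathbb R_+e_+\cup\mathbb R_+e_-\quad(\textit{fold}),\qquad P\setminus\{\alpha e_++\beta e_-:\alpha,\beta>0\}\quad(\textit{notch}).$$
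A point $x_*$ of a closed set $C$ is a *kink* if a local $C^2$ diffeomorphism $\Psi$, with $\Psi(x_*)=0$ and $\nabla\Psi(x_*)=I$, maps $C$ onto $M+E$ near $x_*$.

A pair of unit vectors $(b,e)$ is *compatible* with the kink if
$$b\perp E,\qquad \pm\langle b,e_\pm\rangle>0,\qquad\langle e,e_\pm\rangle>0.$$
For a notch we require in addition that $b$ and $e$ be the normalizations of $e_+-e_-$ and $e_++e_-$. This particular pair is compatible for both types.

The wedge $\{x_2\le|x_1|\}$ used in [1] has a notch, and the power system of [1] has folds.

**Proposition 1.** *A locally polyhedral manifold that is not Clarke regular has a kink.*

The proof is in Appendix B.

## III. Causality of Projected Dynamical Systems

A *load* is an adapted process $w$ in $\mathbb R^n$ with $w(0)=0$ whose paths are $C^1$ with bounded derivative. It defines the forward Lipschitz domain
$$\mathcal X(t)=(C+w(t))\times\mathbb R^m,\tag{2}$$
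where the last $m$ coordinates are controller states. For $m=1$, a unit vector $b$, a point $x_*$ and a gain $\rho\ge0$, consider the PI controller
$$f(x,y)=\Big(-\big(y+\rho\langle b,x-x_*\rangle\big)b,\ \ \langle b,x-x_*\rangle\Big).\tag{3}$$
This is the saddle flow of the augmented Lagrangian for the constraint $\langle b,x-x_*\rangle=0$.

**Theorem 2 (Characterization).** *For a locally polyhedral manifold $C$, the following are equivalent.*

*(i) $C$ is Clarke regular.*

*(ii) The system on (2) has a causal solution for every $m$, every load, every adapted vector field and every initial state.*

*(iii) It has a causal solution from $(x_*,0)$ for every $C^\infty$ load and every controller (3) with $x_*\in C$.*

The main implication follows from a stronger local statement. In it, $\mathcal F_t$ is the completed $\sigma$-field generated by $w|_{[0,t]}$ and an arbitrary random element $U$ independent of $w$. The seed $U$ allows for randomized selection rules.

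**Theorem 3 (Non-existence at kinks).** *Let $x_*$ be a kink of a closed set $C$, let $(b,e)$ be compatible with it, and let $\rho\ge0$. Consider the system (1)–(3).*

*(a) For every $t_*\ge0$ there is a $C^\infty$ load for which no $h$-causal solution starts at $(x_*,0)$, for any horizon with $h(t_*)=0$.*

*(b) If $E=\{0\}$, there are a time $t_*>0$ and a $C^\infty$ load for which the same holds for all feasible initial states in a neighborhood of $(x_*,0)$.*

*The load and any prescribed finite number of its derivatives can be made uniformly as small as desired. For a fold with $e\perp b$, the load can be taken parallel to $e$.*

Thus the condition $h>0$ in Theorem 1(c) is necessary and sufficient for a horizon to work for all systems. There is also a consequence for approximation schemes, such as sampling or smoothing.

**Corollary 1.** *In the setting of Theorem 3, let $h_i\to0^+$ and let $x^i(t)$ be any $\mathcal F_{t+h_i}$-measurable processes. They cannot converge in probability, for every $t$, to a process whose paths are solutions from the given initial state.*

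*Proof.* The limit would be $\mathcal F_{t+\delta}$-measurable for every $\delta>0$. By continuity of its paths, it would be $h$-causal for $h(t)=|t-t_*|$. ∎

*Example 1.* The mechanism is easiest to see for $C=\{x_2=|x_1|\}$, $x_*=0$, $b=(1,0)$, $\rho=0$ and $\dot w=(0,-a(t))$. Away from the vertex,
$$2\dot x_1=a(t)\operatorname{sgn}x_1-y,\qquad \dot y=x_1.$$
Start at the vertex with a small $y\neq0$. While $a=0$, the state drifts onto the branch of sign $-\operatorname{sgn}y$. A positive pulse of $a$ carries it far up this branch, where the integrator changes sign. A negative pulse then returns it to the vertex. Each such swing toggles the sign of $y$. When swings accumulate at $t_*$ from the right, there is no first swing at which to fix that sign.

### A. Proof of Theorem 2

For a $C^1$ load, the temporal tangent cone of $C+w(t)$ at $x$ is $\dot w(t)+T_\chi C$, where $\chi=x-w(t)$. Put $g=f-\dot w$. Then (1) says that $\dot\chi$ is a convex combination of limits of vectors $v_i$, where
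$$v_i\ \text{ is a nearest point to } g_i \text{ in } T_{\chi_i}C,\qquad \chi_i\to\chi,\quad g_i\to g.\tag{4}$$
A nearest point $v$ to $g$ in a cone satisfies $|v|\le|g|$ and $|g-v|\le|g|$.

Assume (i). We may take $m=0$, since $C\times\mathbb R^m$ is again Clarke regular and locally polyhedral. The set $C$ is convex in local $C^2$ charts, so locally
$$d(\chi'-\chi,T_\chi C)\le\kappa|\chi'-\chi|^2\qquad(\chi,\chi'\in C).$$
In (4), the vector $g_i-v_i$ is polar to the convex cone $T_{\chi_i}C$. Passing to limits and convex combinations gives
$$\langle g-\dot\chi,\chi'-\chi\rangle\le\kappa|g|\,|\chi'-\chi|^2.$$
Add these inequalities for two solutions and apply Gronwall's lemma. This proves uniqueness, as in the stationary case [2], and Theorem 1(a) yields (ii).

Clearly (ii) implies (iii). By Proposition 1 and Theorem 3(a), (iii) implies (i). ∎

### B. Proof of Theorem 3

Assume $x_*=0$.

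*Step 1: The moving frame.* Given a smooth input $u$ with compact support, define $w$ by the linear equation
$$\dot w=-u-(I_w+\rho\dot I_w)\,b,\qquad I_w(t)=\int_0^t\langle b,w\rangle,\qquad w(0)=0.\tag{5}$$
Then $w|_{[0,t]}$ and $u|_{[0,t]}$ determine each other. Since $\ddot I_w+\rho\dot I_w+I_w=-\langle b,u\rangle$, both $I_w$ and $\dot I_w$ are bounded by $\int|u|$. Hence $w$ and its derivatives are small if $\int|u|$, $u$ and the derivatives of $u$ are small. If $u\perp b$, then $w=-\int u$.

Put $\chi=x-w$, $\eta=y-I_w$ and $\zeta=\langle b,\chi\rangle$. Every solution satisfies (4) with
$$g=u-\lambda b,\qquad\lambda=\eta+\rho\zeta,\qquad\dot\eta=\zeta.\tag{6}$$
In particular,
$$|\dot\chi|\le|g|\le|u|+|\eta|+\rho|\zeta|.\tag{7}$$
Let $\pi$ be the orthogonal projection onto $P$, and write $\xi=\pi\Psi(\chi)\in M$. We shrink the chart so that $\|\nabla\Psi\|\le2$ and $\frac12|\chi|\le|\Psi(\chi)|\le2|\chi|$.

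The following lemma, proved in Appendix C, makes the toggle of Example 1 precise.

**Lemma 2 (Swings).** *There are $\gamma\in(0,\frac15]$ and $\tau_0,\kappa_1>0$ with the following property. For $0<\tau\le\tau_0$ and $0<A\le\tau^6$ there are two distinct smooth inputs supported in $(0,2\tau)$, the* idle *and the* active *swing. They satisfy $\int|u|\le\kappa_1A/\tau$ and $u^{(i)}=O(A\tau^{-5-4i})$ for each $i\ge0$, and they are parallel to $e$ for a fold.*

*Under either swing, every solution with $|\chi(0)|\le A/(4\tau)$ and $|\eta(0)|\le A$ satisfies*
$$|\xi(2\tau)|\le A\tau^{5/2}.\tag{8}$$
*If also $|\xi(0)|\le A\tau^2$, then the increment $\Delta=\eta(2\tau)-\eta(0)$ satisfies:*

- *for the idle swing, $|\Delta|\le A\tau$;*
- *for the active swing, $2\gamma A\le|\Delta|\le\frac23A$, and $\Delta\,\eta(0)<0$ whenever $|\eta(0)|\ge A\sqrt\tau$.*

*Step 2: The load.* If $u=0$ on $[0,t_*]$, then (6) and (7) keep $(\chi,\eta)$ at zero on that interval. For part (a) we may therefore assume $t_*=0$. Put
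$$\kappa_2=12\kappa_1\exp(1+\rho),$$
and fix $\mu\in(0,\frac12]$ with $4\kappa_2\mu\le\gamma$. For $k\ge k_0$ let
$$\tau_k=k^{-2},\qquad A_k=\mu^k,\qquad t_k=2\sum_{j\ge k}\tau_j.$$
Choose $k_0$ so large that $t_{k_0}\le1$ and, for all $k\ge k_0$,
$$\tau_k\le\tau_0,\qquad A_k\le\tau_k^6,\qquad\sqrt{\tau_k}\le\gamma\mu^2/2.$$

Let $\beta_k=-1$ for odd $k$, and let the $\beta_k$ for even $k$ be independent fair signs. On *slot* $k$, the interval $[t_{k+1},t_k]$, apply the swing with parameters $(A_k,\tau_k)$. It is active if $\beta_k=-1$ and idle if $\beta_k=1$. Set $u=0$ outside the slots.

For each $i$, the bound $A_k\tau_k^{-5-4i}$ tends to zero as $k\to\infty$. Hence $u$ is $C^\infty$, and the smallness claim follows by increasing $k_0$. The load $w$ and the signs $(\beta_k)$ determine each other.

*Step 3: Every solution toggles.* Write $\eta_k=\eta(t_k)$. We claim that every solution from $(0,0)$ satisfies
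$$\eta_k\ne0,\qquad\operatorname{sgn}\eta_k=\beta_k\operatorname{sgn}\eta_{k+1}\qquad(k\ge k_0).\tag{9}$$
Since there is no first slot, we verify the hypotheses of Lemma 2 by an a priori bound. By (6), (7) and Gronwall's lemma, on slot $j$,
$$|\chi|+|\eta|\le\exp(1+\rho)\,\kappa_1\sum_{i\ge j}i^2\mu^i\le\kappa_2A_j/\tau_j.$$
At the start of slot $k$ this gives
$$|\chi|\le4\kappa_2\mu A_k/\tau_k\le A_k/(4\tau_k),\qquad |\eta|\le\sum_{j>k}2\kappa_2A_j\le\gamma A_k,$$
where the second bound uses $\dot\eta=\zeta$. So (8) holds in every slot. Applied to slot $k+1$, it gives $|\xi|\le A_k\tau_k^2$ at the start of slot $k$. Thus all of Lemma 2 applies in every slot.

If slot $k$ is active, then $\eta_k$ has the sign of $\Delta$, and $|\eta_k|\ge2\gamma A_k-\gamma A_k=\gamma A_k$.

If slot $k$ is idle, then slot $k+1$ is active, so $|\eta_{k+1}|\ge\gamma\mu A_k$. Also $|\Delta|\le A_k\tau_k\le\gamma\mu A_k/2$. Hence the sign is preserved and $|\eta_k|\ge\gamma\mu A_k/2$.

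In all cases, therefore,
$$|\eta_{k+1}|\ge\gamma\mu^2A_k/2\ge A_k\sqrt{\tau_k}.$$
By Lemma 2, every active slot reverses the sign. This proves (9).

*Step 4: No causal solution.* Suppose that an $h$-causal solution exists with $h(0)=0$, and let $S=\operatorname{sgn}\eta_{k_0}$. Fix an even $\ell\ge k_0$ and choose $k>\ell$ such that $t_k+h(t_k)\le t_{\ell+1}$. Then $\eta_k$ is almost surely a function of $U$ and $(\beta_j)_{j>\ell}$. By (9),
$$S=\beta_{k_0}\cdots\beta_{k-1}\operatorname{sgn}\eta_k.$$
So $S$ is $\beta_\ell$ times a function of $U$ and the other signs. Consequently,
$$\mathbb E[S\mid U,(\beta_j)_{j<\ell}]=0.$$
Since $S$ is a function of $U$ and all the signs, martingale convergence as $\ell\to\infty$ gives $S=0$. This contradicts $|S|=1$ and proves (a).

*Step 5: An open set of initial states.* Let $E=\{0\}$, so that $|\chi|\le2|\xi|$ in the chart. Starting at time zero, apply active swings with parameters $\tau_j=j^{-2}$ and $A'_j=(1-\gamma)^j$ in the order $j=j_0,j_0+1,\dots$, where $j_0$ is large. They end at a finite time $t_*$.

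Suppose that at the start of swing $j$,
$$|\xi|\le A'_j\tau_j^2,\qquad|\eta|\le A'_j.\tag{10}$$
Lemma 2 applies, and at the end of the swing we have $|\xi|\le A_j'\tau_j^{5/2}\le A'_{j+1}\tau_{j+1}^2$. Distinguishing whether initially $|\eta|\ge A'_j\sqrt{\tau_j}$ or not, we also get
$$|\eta|\le\max\{1-2\gamma,\ \tfrac23+\sqrt{\tau_j}\}\,A_j'\le A'_{j+1}.$$
So (10) propagates. Every solution starting in the neighborhood given by (10) for $j=j_0$ therefore has $(\chi,\eta)(t_*)=(0,0)$.

Append the input of Step 2 at time $t_*$. The combined input is smooth and small for the same reason as before, and Steps 3 and 4 prove (b). ∎

## IV. Application to Power Systems

The two-bus model of [1] has state $x=(p^{\rm G},q^{\rm G},v,\theta)$ and power flow equations
$$p^{\rm G}-p^{\rm L}(t)=v\sin\theta,\qquad q^{\rm G}=v^2-v\cos\theta.$$
The voltage regulator imposes one of three regimes:
$$v=1,\ \underline q\le q^{\rm G}\le\overline q;\qquad v\ge1,\ q^{\rm G}=\underline q;\qquad v\le1,\ q^{\rm G}=\overline q.$$
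We consider the physical range $v>0$ and assume $\underline q<\overline q$ and $\frac12<\overline q<1$. Let $\theta_*\in(0,\pi/2)$ satisfy $\cos\theta_*=1-\overline q$, and put $x_*=(\sin\theta_*,\overline q,1,\theta_*)$. At this point the generator reaches its upper reactive power limit. We normalize $p^{\rm L}(0)=0$.

**Corollary 2.** *(a) For every adapted Lipschitz load $p^{\rm L}$ and every adapted vector field $f(x,t)$, the two-bus system has a causal solution from every feasible state.*

*(b) Let the controller be (3) with $b=(0,0,0,1)$ and any $\rho\ge0$, so that it regulates $\theta$ to $\theta_*$. There is an arbitrarily small $C^\infty$ random load $p^{\rm L}$ for which no causal solution starts in some neighborhood of $(x_*,0)$.*

*Proof.* The domain is $C+p^{\rm L}(t)(1,0,0,0)$ for a fixed set $C$. For given $\theta$, the function $v^2-v\cos\theta$ increases for $v\ge1$ and crosses the level $\overline q$ exactly once for $v>0$. Hence the three regimes determine exactly one $v>0$, which depends continuously on $\theta$. So $C$ is a closed graph over $\theta$, and Theorem 1(b) with $\phi(x)=\theta$ proves (a).

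Near $x_*$, the set $C$ consists of two analytic arcs. The regulated arc has $\theta\le\theta_*$ and the saturated arc has $\theta\ge\theta_*$. Their outgoing unit tangents $e_-$ and $e_+$ are positive multiples of
$$-(\cos\theta_*,\ \sin\theta_*,\ 0,\ 1)\qquad\text{and}\qquad\Big(\frac{2\cos\theta_*-1}{2-\cos\theta_*},\ 0,\ \frac{-\sin\theta_*}{2-\cos\theta_*},\ 1\Big),$$
respectively. These vectors are linearly independent. Let $\Gamma_\pm$ be unit-speed parametrizations of the arcs with $\Gamma_\pm(0)=x_*$, extended analytically. The inverse of
$$\alpha e_++\beta e_-+\nu\ \mapsto\ \Gamma_+(\alpha)+\Gamma_-(\beta)-x_*+\nu\qquad(\nu\perp P)$$
is a chart that exhibits $x_*$ as a fold with $E=\{0\}$.

Since $0<\cos\theta_*<\frac12$, both tangents have a negative first component. So $e=(-1,0,0,0)$ is compatible with $b$, and $e\perp b$. Theorem 3(b) gives a load parallel to $e$, which proves (b). ∎

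Nothing in part (b) requires a large control effort. The domain moves rigidly and slowly, and every load curve has a Lipschitz solution. What fails is the choice of these solutions without knowledge of the future.

## V. Conclusion

Forward Lipschitz continuity guarantees trajectories for each load curve, and it guarantees adapted trajectories once any positive forecast is allowed. Without a forecast, geometry matters. On locally polyhedral manifolds, Clarke regularity is exactly what makes causal solutions exist for all loads and dynamic controllers.

Our loads are specially constructed, and we do not claim that the obstruction occurs for typical ones. It remains open whether Gaussian loads can produce it, and how the characterization extends to domains with cusps or branching.

## Appendix

### A. Proof of Lemma 1

We use the projection and selection theorems [13, Ch. III]. They state that a measurable subset of the product of a complete $\sigma$-finite measure space and a Polish space has a measurable projection onto the first factor, and a measurable selection over that projection.

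The function $d(x,\mathcal X(t))$ is continuous in $x$. It is right-continuous in $t$, by closedness of the graph and forward Lipschitz continuity. Hence it is jointly measurable with respect to $\mathcal F_T$ and the Borel sets for $t\le T$. For $x\in\mathcal X(t)$,
$$d(v,T^t_x\mathcal X)=\liminf_{\delta\to0^+}\frac{d(x+\delta v,\mathcal X(t+\delta))}{\delta},$$
and rational $\delta$ suffice. Therefore the graph of $\Pi_{\mathcal X}f$ over $t<T$ is jointly measurable.

For a rational vector $r$ and an open ball $B$ with rational center and radius, put
$$\sigma_{r,B}(\omega,t)=\sup\{\langle r,v\rangle: v\in\Pi_{\mathcal X}f(B,t)\}.$$
By the projection theorem, this function agrees almost everywhere with an $\mathcal F_T\otimes$Borel measurable one. We use these versions and discard a null set of $\omega$.

A curve $x\in W^{1,1}([s,T])$ is then a solution from $a$ if and only if $x(s)=a$, $x(t)\in\mathcal X(t)$ for rational $t$, and, for all $r$ and $B$,
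$$\int_{\{t:\,x(t)\in B\}}\max\{0,\langle r,\dot x(t)\rangle-\sigma_{r,B}(\omega,t)\}\,dt=0.$$
These are countably many measurable conditions on $(\omega,x)$. Solutions exist for each $\omega$, so the selection and projection theorems give the two claims. ∎

### B. Proof of Proposition 1

Near a point with nonconvex tangent cone, a chart maps $C$ to a nonconvex cone $\Gamma$ that is a finite union of polyhedral cones and a $k$-dimensional manifold with boundary. It suffices to find a point near which $\Gamma$ is affinely isomorphic to a set $M+E$. Indeed, scaling moves such a point into the chart, and composing the chart with an affine map normalizes its derivative.

Subdivide $\Gamma$ into a fan of convex cells. The maximal cells have dimension $k$, and each $(k-1)$-cell lies in one or two of them. We use the fact that removing a closed set of dimension at most $k-2$ from a connected $k$-manifold with boundary leaves a connected dense set [14, Ch. IV].

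If two $k$-cells with a common facet span different subspaces, the relative interior of that facet consists of folds. Otherwise, by connectedness, all $k$-cells span the same subspace, which we identify with $\mathbb R^k$.

Near a relative interior point of a $(k-2)$-cell, $\Gamma$ is then the product of $\mathbb R^{k-2}$ and a planar cone. That cone is a single sector or the whole plane, since removing the cell cannot disconnect a connected neighborhood. If the sector is nonconvex, we have found a notch.

In the remaining case, $\Gamma$ is locally convex outside the union $Z$ of its cells of dimension at most $k-3$. We derive a contradiction by a variant of the Tietze–Nakajima argument. Fix $a\in\operatorname{int}\Gamma\setminus Z$. Let $Z_a$ be the union of the affine hulls of $a$ with the individual cells of $Z$, so that $\dim Z_a\le k-2$.

The set of $x\in\Gamma\setminus Z_a$ with $[a,x]\subset\Gamma$ is non-empty and relatively closed. It is also relatively open. Indeed, such a segment avoids $Z$, so local convexity gives $[a,x)\subset\operatorname{int}\Gamma$. For $x'\in\Gamma$ near $x$, the initial part of $[a,x']$ therefore stays in the interior, and its final part lies in a convex neighborhood of $x$ in $\Gamma$.

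By connectedness, $[a,x]\subset\Gamma$ for all $x\in\Gamma\setminus Z_a$. By density, this holds for all $a,x\in\Gamma$, so $\Gamma$ is convex. This is the desired contradiction. ∎

### C. Proof of Lemma 2

We first reduce the dynamics to the plane. For a notch and $s=\pm$, let $\nu_s\in P$ be the unit vector with $\nu_s\perp e_s$ and $\langle\nu_s,e_{-s}\rangle<0$. For $\xi\in M$ and $g\in\mathbb R^n$, let $F(\xi,g)$ consist of the following vectors:

- **(F1)** $\langle g,e_s\rangle e_s$, if $\xi\in\mathbb R_+e_s$ and, for a notch, $\langle g,\nu_s\rangle\le0$;
- **(F2)** $0$, if $M$ is a fold, $\xi=0$ and $\langle g,e_\pm\rangle\le0$;
- **(F3)** $\pi g$, if $M$ is a notch.

The map $F$ has closed graph and is locally bounded. An *$\epsilon$-path for $g_0(t)$* is an absolutely continuous curve in $M$ with $\dot\xi\in\operatorname{co}F(\xi,g_0(t)+\epsilon\mathbb B)$ almost everywhere.

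**Lemma 3.** *There is $\kappa>0$ such that every solution satisfies, almost everywhere while $\chi$ is in the chart,*
$$\dot\xi\in\operatorname{co}F\big(\xi,\ g+\kappa|\chi||g|\,\mathbb B\big).$$

*Proof.* Let $v$ be a nearest point to $g$ in $T_\chi C$, and let $J=\nabla\Psi(\chi)$. The vector $g-v$ is a regular (Fréchet) normal to $T_\chi C$ at $v$. Hence $J^{-\top}(g-v)$ is a regular normal to $JT_\chi C=T_\xi M+E$ at $Jv$. Put
$$g'=Jv+J^{-\top}(g-v).$$
Then $|g'-g|\le\kappa|\chi||g|$, and $\pi g'-\pi Jv$ is a regular normal to $T_\xi M$ at $\pi Jv$.

For a fold, this gives $\pi Jv\in F(\xi,g')$ through (F1), except when $\xi=\pi Jv=0$, where it gives (F2). For a notch, a zero normal gives (F3). A nonzero normal occurs only along a boundary ray and gives (F1), since the regular normal cone at the tip is $\{0\}$.

Finally, pass to the limits and convex combinations in (4), and use $\dot\xi=\pi J\dot\chi$. ∎

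Put $z=\langle b,\xi\rangle$ and
$$c=\min_{s=\pm}\min\{\langle b,e_s\rangle^2,\langle e,e_s\rangle^2\}\in(0,1].$$

**Lemma 4.** *On $M$ we have $|z|\ge c\langle e,\xi\rangle$. Moreover:*

*(i) An $\epsilon$-path for a constant $-\lambda b\neq0$ satisfies $-\operatorname{sgn}(\lambda)\dot z\ge c|\lambda|-\epsilon$.*

*(ii) An $\epsilon$-path for $a(t)e$ with $a\ge0$ satisfies $\langle e,\dot\xi\rangle\ge ca-\epsilon$ and $\frac d{dt}|z|\ge-\epsilon$.*

*(iii) There are $\epsilon_0>0$ and a smooth $\psi$ supported in $(0,1)$ such that every $\epsilon_0$-path for $\psi$ with $|\xi(0)|\le1$ has $|\xi(1)|\le\frac12$. For a fold, $\psi$ is parallel to $e$.*

*Proof.* The first inequality is immediate for a fold. For a notch, write $\xi=\alpha e_++\beta e_-$ and use $\alpha+\beta\le|\alpha-\beta|$, which holds because $\min\{\alpha,\beta\}\le0$.

The inequalities in (i) and (ii) are linear in the velocity, for $z\neq0$ in the case of $|z|$, so it suffices to check them on $F$.

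For (i), the vector (F1) gives $|\dot z+\lambda\langle b,e_s\rangle^2|\le\epsilon$, and (F3) gives $|\dot z+\lambda|\le\epsilon$. In case (F2), taking $s=-\operatorname{sgn}\lambda$ gives $0\ge\langle g,e_s\rangle\ge c|\lambda|-\epsilon$.

For the first inequality of (ii), (F1) gives $\langle e,\dot\xi\rangle\ge a\langle e,e_s\rangle^2-\epsilon$, (F3) gives $\langle e,\dot\xi\rangle\ge a-\epsilon$, and (F2) forces $ca\le\epsilon$. For the second, suppose $z\ne0$. In case (F1) we have $s=\operatorname{sgn}z$, so $s\dot z=\langle g,e_s\rangle|\langle b,e_s\rangle|\ge-\epsilon$. In case (F3) we have $|\dot z|\le\epsilon$, because $b\perp e$. On $\{z=0\}$, the derivative vanishes almost everywhere.

For (iii) and a fold, take $\psi=-a(t)e$ with $a\ge0$ and $c\int a=2$, and let $\epsilon_0=\frac12$. While $\xi\ne0$, we have $\frac d{dt}|\xi|\le-ca+\frac12$. So $\xi$ must vanish at some time, and afterwards $|\xi|\le\frac12$.

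For a notch, it suffices to achieve $|\xi(1)|\le\frac38$ when $\epsilon=0$. The claim for small $\epsilon$ then follows by compactness and the closure theorem, with $\epsilon$ treated as a constant state. Let $\Sigma$ be the closed sector spanned by $e_+$ and $e_-$. Outside $\Sigma$, a path moves with velocity $\psi$. It also does so everywhere when $\psi$ points along $-e$, since $\langle e,\nu_s\rangle<0$. We concatenate straight displacements, each with a smooth nonnegative speed profile, as follows.

First displace by $-2e$. All paths then lie in the unit disc centered at $-2e$. The points of $P$ at distance greater than one from $\Sigma$ form a connected open set containing $-2e$ and $2e_\pm+2\nu_\pm$. So the disc can be moved rigidly among these three centers.

At the center $2e_s+2\nu_s$, displace by $-3\nu_s$ and then by $2\nu_s$. Along every path, the $e_s$-coordinate stays constant in $[1,3]$. The $\nu_s$-coordinate falls to zero, stays there, and then rises to $2$. The net effect is to project the offset from the center orthogonally onto $\mathbb Re_s$.

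Alternate this operation between $s=+$ and $s=-$. Since $|\langle e_+,e_-\rangle|<1$, finitely many repetitions reduce all offsets to at most $\frac18$. Finally, move the center to $-2e$ and then straight to $-e/4$. It stays at distance at least $\frac14$ from $\Sigma$, so the motion is rigid and ends with $|\xi|\le\frac38$. ∎

*Proof of Lemma 2.* All implied constants below are independent of $A$, $\tau$ and the solution. Put $\gamma=c^2/5$ and $R_i=2^{1-i}A/\tau$. Let $N$ be the least integer with $R_N\le A\tau^{5/2}$. Then $N=O(\log(1/\tau))$, so $(N+1)\tau^4\le\tau^3$ for small $\tau$. A swing has four phases.

1. *Read*, on $[0,\tau]$: $u=0$.
2. *Split*, on $[\tau,\tau+\tau^4]$: for the active swing, $u=a(t)e$, where $a\ge0$ is a rescaled fixed bump with $\int a=A/(2\tau)$. For the idle swing, $u=0$.
3. *Write*, until time $2\tau-N\tau^4$: $u=0$.
4. *Reset*: for $i=0,\dots,N-1$ in turn, $u(t)=R_i\tau^{-4}\psi((t-s_i)/\tau^4)$ on $[s_i,s_i+\tau^4]$, where $s_i=2\tau-(N-i)\tau^4$.

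The stated bounds on $u$ hold with $\kappa_1=\frac12+4\int|\psi|$.

By (6), (7) and Gronwall's lemma, throughout the swing,
$$\chi=O(A/\tau),\qquad\eta=O(A),\qquad\lambda=O(A/\tau),\qquad g=O(A\tau^{-5}).$$
Since $A\le\tau^6$, the state stays in the chart and $|\chi||g|=O(A)$. Since $b\perp E$,
$$\zeta=z+O(|\chi|^2)=z+O(A\tau^4).$$
By Lemma 3, $\xi$ is an $\epsilon$-path for $u$ with $\epsilon=O(A/\tau)$.

At the start of the reset, (7) gives
$$|\chi|\le\frac{A}{4\tau}+\frac A{2\tau}+O(A)\le\frac A\tau,$$
so $|\xi|\le R_0$. The rescaled curve $r\mapsto\xi(s_i+\tau^4r)/R_i$ is an $(\epsilon\tau^4/R_i)$-path for $\psi$. Since $R_i>A\tau^{5/2}$ for $i<N$, we have $\epsilon\tau^4/R_i=O(\sqrt\tau)\le\epsilon_0$. Applying Lemma 4(iii) $N$ times proves (8).

Now assume also $|\xi(0)|\le A\tau^2$, so that $\zeta(0)=O(A\tau^2)$. The split and the reset together last at most $\tau^3$, so they change $\eta$ by $O(A\tau^2)$. While $u=0$, we have $|\dot\zeta|\le|\eta|+\rho|\zeta|$. Hence $\zeta=O(A\tau)$ during the read phase, and for the idle swing this remains true until the reset. For the idle swing it follows that $\Delta=O(A\tau^2)$, as required.

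Consider the active swing. During the read phase,
$$\lambda=\eta(0)+O(A\tau),\qquad g=O(A),\qquad\xi=O(A\tau).$$
By Lemma 3, $\xi$ is then an $O(A\tau)$-path for $-\eta(0)b$. If $|\eta(0)|\ge A\sqrt\tau$, Lemma 4(i) gives
$$-\operatorname{sgn}(\eta(0))\,z(\tau)\ge cA\tau^{3/2}-O(A\tau^2).$$
By Lemma 4(ii), $|z|$ decreases by at most $\epsilon\tau^4=O(A\tau^3)$ during the split. So in this case $z$ has the sign $-\operatorname{sgn}\eta(0)$ throughout the split.

Let $\zeta_1$ be the value of $\zeta$ at the end of the split. Whatever the value of $\eta(0)$, Lemma 4(ii), the inequality $|z|\ge c\langle e,\xi\rangle$ and (7) give
$$\frac{c^2A}{2\tau}-O(A\tau)\le|\zeta_1|\le\frac A{2\tau}+O(A\tau).$$
In particular, $\zeta_1$ has the same sign as $z$ at that time. The write phase lasts $\tau-O(\tau^3)$ and changes $\zeta$ by $O(A)$. Therefore
$$\Delta=\tau\zeta_1+O(A\tau).$$
For small $\tau$ this gives $2\gamma A\le|\Delta|\le\frac23A$, and $\Delta$ has the sign of $\zeta_1$. That sign is opposite to the sign of $\eta(0)$ whenever $|\eta(0)|\ge A\sqrt\tau$. ∎
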